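# Sharp sample complexity of nonsmooth multimarginal optimal transport and of its Monge formulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the multimarginal optimal transport (MOT) cost between $m$ random point clouds approaches its population value, without regularization and for an arbitrary bounded Borel cost. Call a coupling $K$-spread if, for every $a$, each of its $a$-fold marginals has density at most $K^{a-1}$ with respect to the product measure. For every $\alpha<1/2$, we prove that the empirical cost converges at rate $N^{-\alpha}$ if and only if $K$-spread couplings approach the optimum at rate $K^{-\alpha}$. The same holds when the clouds must be matched by permutations, although Birkhoff's theorem fails for $m\ge3$. Under a growth condition on the cost, the exponent is an explicit function of the codimensions of the optimal plan. As applications, we find exact rates for the barycenter, repulsive harmonic, determinant and risk aggregation costs. The repulsive harmonic rate on a cube is $N^{-2(m-1)/d}$ for $d>4(m-1)$, so additional marginals can relieve the curse of dimensionality.

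## 1 Introduction

Multimarginal optimal transport is the common framework for Wasserstein barycenters [1], strongly correlated electrons [9] and worst-case risk aggregation. For Borel probability measures $\nu_1,\dots,\nu_m$ on Polish spaces $\mathcal X_1,\dots,\mathcal X_m$ and a bounded Borel cost $c$ on the product, its value is
$$S:=\inf_{\pi\in\Pi(\nu_1,\dots,\nu_m)}\int c\,d\pi .$$

Suppose that we observe $m$ independent clouds, where $X^{(j)}_1,\dots,X^{(j)}_N$ are i.i.d. from $\nu_j$. There are two natural estimators of $S$. The *Kantorovich estimator* $\hat S_N$ is the MOT value of the empirical measures. The *Monge estimator* partitions the data into $N$ tuples:
$$\hat M_N:=\min_{\sigma_2,\dots,\sigma_m}\frac1N\sum_{i=1}^N c\big(X^{(1)}_i,X^{(2)}_{\sigma_2(i)},\dots,X^{(m)}_{\sigma_m(i)}\big),$$
where the $\sigma_j$ are permutations. For $m=2$ the estimators agree by Birkhoff's theorem. For $m\ge3$ one only has $\hat S_N\le\hat M_N$, and the inequality can be strict [14], even for the quadratic cost [11].

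Li and Chen [20] showed that with an entropic penalty of strength $\varepsilon>0$, boundedness of $c$ suffices for a parametric rate. Their motivating examples include repulsive, determinant and discontinuous risk aggregation costs. Their constant is exponential in $m\|c\|_\infty/\varepsilon$, so their bounds do not reach the unregularized problem. *This paper determines the sample complexity of that problem in the same generality, instance by instance, at all polynomial rates slower than the parametric one.*

There are two obstacles. First, the usual chaining over dual potentials needs a regular cost, and it sees only the dimensions of the marginals. For $m\ge3$ this can give the wrong exponent. Second, duality gives no upper bound on the integer program $\hat M_N$. We therefore work entirely with couplings.

### 1.1 Contributions

- We bound the bias of both estimators from above and below in terms of one deterministic function, the *spread profile*. The constants depend on neither the cost nor the marginals (Theorem 4.1). This gives a necessary and sufficient condition for each rate $N^{-\alpha}$ with $\alpha<1/2$, with no logarithmic loss (Corollary 4.2). The equivalence fails at $\alpha=1/2$.
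- Restricting to permutations does not change any such rate. The proof rests on a multiscale rounding theorem (Theorem 4.3).
- We identify the effective dimension of a multimarginal problem (Theorem 4.6) and obtain the rates in Table 1.

**Table 1.** Exact order of $\mathbb E|\hat S_N-S|$ and $\mathbb E|\hat M_N-S|$.

| Cost | Marginals | Rate | Range |
|---|---|---|---|
| Barycenter | compact supports in $\mathbb R^d$, two with bounded density | $N^{-2/d}$ | $d\ge5$ |
| Repulsive harmonic | uniform on $[-1,1]^d$ | $N^{-2(m-1)/d}$ | $d>4(m-1)$ |
| Determinant | uniform on the sphere of $\mathbb R^m$ | $N^{-4/m}$ | $m\ge9$ |
| Risk aggregation | uniform on $[-1,1]^d$ | $N^{-(m-1)/d}$ | $d>2(m-1)$ |

### 1.2 Related work

For two marginals, sharp worst-case rates are known for Lipschitz and semiconcave costs [8, 12, 21], and they adapt to the simpler marginal [16]. Regularized multimarginal problems are treated in [4, 20]. González-Sanz, Nutz and Stromme [15] bound the bias of two-marginal regularized transport through the variance of the density of the optimal plan. That argument uses one resolution and yields $N^{-2/(d+4)}$ for the unregularized quadratic cost. We use couplings at all resolutions together.

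For $m=2$, our spread constraint is the capacity constraint of Korman and McCann [19]. Eckstein and Nutz [10] use quantization to construct couplings of small divergence, an idea we borrow for the barycenter cost. We also use the block approximation of [6]. Multimarginal entropic expansions under a growth condition like ours appear in [22].

Emami and Pass [11] observed numerically that the Monge ansatz loses little, and proposed quantifying the loss. Our results do this for sampled clouds. Random multi-index assignment was studied in [13] for independent costs, whereas our $N^m$ costs are functions of only $mN$ points.

The word "spread" is taken from [13], and formula (4) is analogous to the density that governs factors in random graphs [17]. Our rounding draws on Rödl's nibble [23], Kahn's fractional version of it [18], iterative absorption [3] and the entropy method [5]. Its new ingredient is a repair step that restores all degree constraints surely and preserves the expected plan exactly.

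### 1.3 Notations

Write $[m]=\{1,\dots,m\}$ and $\pi(c)=\int c\,d\pi$. For nonempty $A\subseteq[m]$, let $\nu_A=\bigotimes_{j\in A}\nu_j$, and let $\pi_A$ be the marginal of $\pi$ on the coordinates in $A$. Throughout, $m\ge2$ is fixed. The symbols $\lesssim$ and $\asymp$ hide constants that may depend on the instance, but not on $N$, $K$ or a radius $r$.

### 1.4 Organization

Section 2 contains preliminaries, and Section 3 introduces spread couplings. The main results are in Section 4 and the applications in Section 5. The longer proofs are in the Appendix.

## 2 Background and mathematical preliminaries

For $\mathbf i\in[N]^m$ put $X_{\mathbf i}=(X^{(1)}_{i_1},\dots,X^{(m)}_{i_m})$. Then
$$\hat S_N=\min_G\sum_{\mathbf i}G_{\mathbf i}\,c(X_{\mathbf i}),\tag{1}$$
where $G$ ranges over the polytope of nonnegative tensors whose one-dimensional marginals are uniform on $[N]$. Requiring entries in $\{0,1/N\}$ gives $\hat M_N$.

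Changing one observation changes either value by at most $2\|c\|_\infty/N$. The Efron–Stein inequality therefore gives
$$\operatorname{Var}\hat S_N,\ \operatorname{Var}\hat M_N\le m\|c\|_\infty^2/N.\tag{2}$$
Any rate slower than $N^{-1/2}$ is thus determined by the bias.

## 3 Spread couplings

**Definition 3.1 (Spread profile).** For $K\ge1$, a coupling $\pi$ of $\nu_1,\dots,\nu_m$ is *$K$-spread* if
$$\pi_A\le K^{|A|-1}\nu_A\qquad\text{for every nonempty }A\subseteq[m].$$
Let $\Pi_K$ be the set of such couplings, and put $\Delta(K):=\inf_{\pi\in\Pi_K}\pi(c)-S$.

The product measure is $1$-spread. The profile $\Delta$ is nonincreasing, with values in $[0,2\|c\|_\infty]$.

**Proposition 3.2 (Lower bound).** $\mathbb E\hat S_N-S\ge\Delta(N)$.

*Proof.* Let $G$ be the first optimal vertex in (1), in a fixed ordering of the vertices. Put $\pi=\mathbb E\sum_{\mathbf i}G_{\mathbf i}\delta_{X_{\mathbf i}}$. This is a coupling with $\pi(c)=\mathbb E\hat S_N$. The $A$-marginal of $G$ has $N^{|A|}$ entries. Each is at most $1/N$ and is attached to a tuple with law $\nu_A$. Hence $\pi_A\le N^{|A|-1}\nu_A$. ∎

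## 4 Main results

### 4.1 Sample complexity of the Kantorovich and Monge estimators

**Theorem 4.1 (Two-sided bound).** For $0<\alpha<1/2$ there is $C=C(m,\alpha)$ such that, for all marginals, all bounded Borel costs and all $N$,
$$\Delta(N)\le\mathbb E\hat S_N-S\le\mathbb E\hat M_N-S\le\frac{C}{N^{\alpha}}\Big(\|c\|_\infty+\sup_{1\le K\le N}K^\alpha\Delta(K)\Big).\tag{3}$$

**Corollary 4.2 (Characterization of rates).** For $0<\alpha<1/2$ the following are equivalent:

1. $\Delta(K)\lesssim K^{-\alpha}$;
2. $\mathbb E|\hat S_N-S|\lesssim N^{-\alpha}$;
3. $\mathbb E|\hat M_N-S|\lesssim N^{-\alpha}$.

They are also equivalent with $\asymp$ in place of $\lesssim$.

*Proof.* The first assertion follows from (2) and (3). So does the fact that $\Delta(K)\asymp K^{-\alpha}$ makes both errors $\asymp N^{-\alpha}$.

Conversely, suppose one of the errors is $\asymp N^{-\alpha}$. Then $\Delta(K)\lesssim K^{-\alpha}$. Apply (3) with an exponent $\alpha'\in(\alpha,1/2)$ and split the supremum at $K=tN$, where $0<t<1$. For large $N$,
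$$N^{-\alpha}\lesssim N^{-\alpha'}+t^{\alpha'-\alpha}N^{-\alpha}+\Delta(tN),$$
with a constant independent of $t$. A small fixed $t$ gives $\Delta(tN)\gtrsim N^{-\alpha}$ for large $N$, and monotonicity of $\Delta$ concludes. ∎

The upper bound in (3) comes from the next result. It shows that a mixture of increasingly coarse couplings, with geometrically decreasing weights, can be realized by permutations.

**Theorem 4.3 (Multiscale rounding).** For $0<\alpha<1/2$ there are an integer $Q\ge2$ and constants $\tau\in(0,1)$ and $C$, depending only on $m$ and $\alpha$, with the following property. Suppose $\tau N\ge1$. Put $K_k=\tau NQ^{-k/\alpha}$, and let $T$ be the largest $k$ with $K_k\ge1$. There are weights $0\le w_k\le Q^{-k}$, with $w:=1-\sum_{k=0}^Tw_k\in[0,CN^{-\alpha}]$, such that for all $\pi^{(k)}\in\Pi_{K_k}$,
$$\mathbb E\hat M_N\le\sum_{k=0}^Tw_k\,\pi^{(k)}(c)+w\|c\|_\infty .$$

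The proof occupies Appendices A–D. We reveal the sample in layers of size about $NQ^{-k}$. Stage $k$ uses $\pi^{(k)}$ to match most of the points left over so far, each with $m-1$ points of the new layer.

Every random step perturbs all later stages. We show that, $k$ stages later, one point has influence at most $C_0^k$, where $C_0$ does not depend on $Q$. The construction then succeeds if $K_k\ll N(C'Q^2)^{-k}$, with $C'=C'(m)$. Taking $Q$ large gives every $\alpha<1/2$.

*Proof of Theorem 4.1.* Only the last inequality remains. Apply Theorem 4.3 with $\alpha'=(\alpha+1/2)/2$. If $\tau N<1$, the inequality holds after enlarging $C$. Otherwise, writing $H$ for the supremum in (3),
$$\mathbb E\hat M_N-S\le\sum_{k=0}^TQ^{-k}\Delta(K_k)+2w\|c\|_\infty\le\frac{H}{(\tau N)^{\alpha}}\sum_{k\ge0}Q^{-k(1-\alpha/\alpha')}+\frac{2C\|c\|_\infty}{N^{\alpha}}.\qquad∎$$

**Remark 4.4 (Scope).** Corollary 4.2 is false at $\alpha=1/2$. For $c=|x_1-x_2|$ and two uniform marginals on a square, Theorem 4.6 below gives $\Delta(K)\asymp K^{-1/2}$, whereas the error is of order $\sqrt{\log N/N}$ [2]. Our results concern the two plug-in estimators. We claim neither minimax optimality nor an efficient algorithm for $\hat M_N$.

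**Remark 4.5 (Entropic estimators).** A coupling of the empirical measures has relative entropy at most $(m-1)\log N$ with respect to their product. The entropic estimator of [20] therefore lies between $\hat S_N$ and $\hat S_N+\varepsilon(m-1)\log N$. Its bias as an estimator of $S$ is at least $\Delta(N)$ for every $\varepsilon$. It shares the rate in Corollary 4.2 whenever $\varepsilon\lesssim N^{-\alpha}/\log N$.

### 4.2 Effective dimension

Suppose each $\mathcal X_j$ is a compact Euclidean set. Let $\Sigma\subseteq\prod_j\mathcal X_j$ be closed, with projections $\Sigma_A$. We assume the following.

**(G1)** There are bounded Borel functions $f_j$ and $q>0$ with $c(x)-\sum_jf_j(x_j)\asymp\operatorname{dist}(x,\Sigma)^q$.

**(G2)** There are a coupling $\pi^*$ concentrated on $\Sigma$ and numbers $s_A$ such that, for $0<r\le1$:

- $\pi_A^*$ gives mass $\lesssim r^{s_A}$ to every ball of radius $r$;
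- $\Sigma_A$ is covered by $\lesssim r^{-s_A}$ such balls;
- $\nu_j$ gives mass $\gtrsim r^{s_j}$ to every such ball centered in $\mathcal X_j$, where $s_j=s_{\{j\}}$.

Define
$$d_*:=\max_{A\subseteq[m],\ |A|\ge2}\ \frac{\sum_{j\in A}s_j-s_A}{|A|-1}.\tag{4}$$

**Theorem 4.6 (Effective dimension).** Assume (G1), (G2) and $d_*>0$. Then $\Delta(K)\asymp K^{-q/d_*}$. If $d_*>2q$, then
$$\mathbb E|\hat S_N-S|\asymp\mathbb E|\hat M_N-S|\asymp N^{-q/d_*}.$$
Otherwise, both errors are $O(N^{-\alpha})$ for every $\alpha<1/2$.

The proof is in Appendix E. A plan induced by bi-Lipschitz maps between $d$-dimensional marginals has $s_A=d$ for all $A$, so $d_*=d$. Optimal plans of higher dimension can have much smaller $d_*$. In this sense, the failure of Monge structure in the population makes estimation easier.

## 5 Applications

### 5.1 Wasserstein barycenter

Fix weights $\lambda_j>0$ with sum one, and let
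$$c(x)=\sum_j\lambda_j|x_j|^2-\Big|\sum_j\lambda_jx_j\Big|^2 .$$
Then $S=\min_\mu\sum_j\lambda_jW_2^2(\nu_j,\mu)$ is the value of the barycenter problem [1].

**Theorem 5.1 (Barycenter).** Let $d\ge5$, and let the $\nu_j$ be compactly supported in $\mathbb R^d$. Then $\mathbb E|\hat S_N-S|$ and $\mathbb E|\hat M_N-S|$ are $\lesssim N^{-2/d}$. If two of the marginals have bounded densities, both are $\asymp N^{-2/d}$.

No regularity of the barycenter or of the transport maps is assumed. In particular, the Monge ansatz loses $O(N^{-2/d})$ in expectation on sampled clouds.

### 5.2 Repulsive, determinant and risk aggregation costs

**Theorem 5.2 (Exact rates).** Let $m\ge3$. In each case below, $\mathbb E|\hat S_N-S|\asymp\mathbb E|\hat M_N-S|\asymp N^{-\alpha}$, provided the stated $\alpha$ is less than $1/2$.

(a) $c=-\sum_{i<j}|x_i-x_j|^2$, the marginals are uniform on $[-1,1]^d$, and $\alpha=2(m-1)/d$.

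(b) $c=-|\det(x_1,\dots,x_m)|$, the marginals are uniform on the unit sphere of $\mathbb R^m$, and $\alpha=4/m$.

(c) $c=-\mathbf 1\{x_1+\dots+x_m\ge0\text{ in every coordinate}\}$, the marginals are uniform on $[-1,1]^d$, and $\alpha=(m-1)/d$.

Both theorems are proved in Appendix E. For comparison, chaining over semiconcave potentials as in [8, 16] gives $N^{-2/d}$ in (a) and $N^{-2/(m-1)}$ in (b), and does not apply to (c). In (a), Theorem 4.6 bounds the error by $N^{-1/2+o(1)}$ as soon as $m\ge1+d/4$.

# Appendix

- Appendix A proves a deterministic stability estimate.
- Appendix B defines the random steps and proves a concentration bound.
- Appendix C repairs the constraints after each step.
- Appendix D proves Theorem 4.3.
- Appendix E proves Theorems 4.6, 5.1 and 5.2.

## A Stability of trimming

Let $V$ be a finite set divided into $m$ classes. An *edge* is a set with one vertex from each class, and a *face* is a nonempty subset of an edge. A *kernel* is a nonnegative function on edges.

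For weights $L:V\to[0,\infty)$, write $L^R=\prod_{v\in R}L(v)$. The *degree* of a face $R$ under a kernel $z$, and the *residual weight* of a vertex $v$, are
$$D_{z,L}(R)=\sum_{e\supseteq R}z(e)L^{e\setminus R},\qquad \Psi_z(L)(v)=L(v)-\sum_{e\ni v}z(e)L^e=L(v)\big(1-D_{z,L}(v)\big).$$
Sets that are not faces have degree zero.

Fix $\delta\in(0,1/4)$, a kernel $y$, multipliers $g(e)\in[0,1]$, and capacities $\kappa(R)>0$ with $\kappa(v)\le1-\delta$ for every vertex. The *trimmed kernel* at $L$ is
$$y^L(e)=g(e)y(e)\prod_{\emptyset\ne R\subseteq e}a_R,\qquad a_R=\frac{\kappa(R)}{\max\{\kappa(R),D_{y,L}(R)\}}.$$
It satisfies $D_{y^L,L}\le\kappa$. Hence $\Phi(L):=\Psi_{y^L}(L)$ satisfies $\delta L\le\Phi(L)\le L$.

**Lemma A.1 (Stability).** Let $C_0=1+(m+2)2^{m+1}$. For every $L$ there is a nonnegative matrix $B$ such that:

1. $BL\le C_0L$;
2. $\|Bh\|_1\le C_0\|h\|_1$ for all $h\ge0$ supported on $\{v:D_{y,L}(v)\le2\}$;
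3. $|\Phi(L')-\Phi(L)|\le B|L'-L|$ for all weights $L'$ such that no edge of $\operatorname{supp}y$ has two vertices with $L'>L$.

Moreover, $(Bh)(v)=h(v)$ if $v$ lies in no edge of $\operatorname{supp}y$.

*Proof.* Write $D=D_{y,L}$. For $h\ge0$ put
$$\dot L^R=\sum_{u\in R}h(u)L^{R\setminus u},\qquad\dot D(R)=\sum_{e\supseteq R}y(e)\dot L^{e\setminus R},$$
and define
$$(Bh)(v)=h(v)+a_v\Big[2L(v)\dot D(v)+\sum_{e\ni v}y(e)L^e\sum_{\emptyset\neq R\subseteq e}\frac{\dot D(R)}{D(R)}\Big].$$
Edges with $y(e)L^e=0$ are omitted from the last sum, and for the others $D(R)>0$. This expression is linear in $h$ with nonnegative coefficients. The final assertion is immediate.

*Item 1.* For $h=L$ we have $\dot D\le mD$. Since $a_vD(v)\le1$, this gives $BL\le(1+2m+m2^m)L\le C_0L$.

*Item 2.* Use $a_v\le1$ and $\sum_{e\supseteq R}y(e)L^e=L^RD(R)$ to get
$$\|Bh\|_1\le\|h\|_1+(m+2)\sum_RL^R\dot D(R).$$
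Since $L^R\dot L^{e\setminus R}\le\dot L^e$, the last sum is at most
$$2^m\sum_ey(e)\dot L^e=2^m\sum_uh(u)D(u)\le2^{m+1}\|h\|_1 .$$

*Item 3.* Take $h=|L'-L|$, and mark quantities at $L'$ by primes. Let $R$ be a subset of an edge of $\operatorname{supp}y$. Telescoping, with the possibly increased vertex changed last, gives $|L'^R-L^R|\le\dot L^R$. Hence $|D'-D|\le\dot D$. The formula for $a_R$ then gives
$$D(R)|a_R'-a_R|\le\dot D(R),\qquad D'(R)|a'_R-a_R|\le a_R\dot D(R).\tag{5}$$

Write $\Phi(L)(v)=L(v)(1-a_vW)$, where
$$W=\sum_{e\ni v}g(e)y(e)L^{e\setminus v}\prod_{\emptyset\ne R\subseteq e,\ R\ne\{v\}}a_R\le D(v).$$
The second inequality in (5) gives $|a'_vW'-a_vW|\le a_v\big(|W'-W|+\dot D(v)\big)$. Also,
$$|W'-W|\le\dot D(v)+\sum_{e\ni v}y(e)L^{e\setminus v}\sum_{\emptyset\ne R\subseteq e}|a'_R-a_R|.$$
Insert these bounds into $|\Phi(L')(v)-\Phi(L)(v)|\le h(v)+L(v)|a_v'W'-a_vW|$ and use the first inequality in (5). ∎

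## B Random moves and concentration

### B.1 Schedules

A *schedule* consists of a partition of $V$ into layers $V_0,\dots,V_T$, weights $L$, and kernels $z_0,\dots,z_T$, subject to two conditions:

- $z_0$ is supported on edges inside $V_0$.
- For $l\ge1$, every edge of $\operatorname{supp}z_l$ has exactly one vertex in $V_{<l}=\bigcup_{i<l}V_i$, called its *source*. Its other vertices lie in $V_l$.

Put $L_0=L$, $L_{l+1}=\Psi_{z_l}(L_l)$ and $D_l=D_{z_l,L_l}$. Note that $L_l=L$ outside $V_{<l}$. The *plan* of the schedule is
$$x(e)=\sum_lz_l(e)L_l^e .$$
Stage $l$ is *$(\rho,\gamma)$-bounded* if $D_l(R)\le\rho\gamma^{|R|-1}$ for every face $R$. We only use $0<\rho\le1-\delta$, so $L_{l+1}\ge\delta L_l$.

### B.2 Moves

Let stage $0$ be $(\rho_0,\gamma_0)$-bounded, and put $\beta=1/(4m)$. A *move* acts on a set $P\subseteq V_0$. It produces a random matching $\mathcal M$, random weights $\Lambda$ equal to $L$ off $P$, and a deterministic kernel $\tilde z_0$. There are three kinds.

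**Sampling.** Here $P$ lies in one class, and its total weight $n$ is a positive integer. Draw $n$ i.i.d. vertices from $L|_P/n$, and let $\Lambda|_P$ be the counts. Put $\mathcal M=\emptyset$ and $\tilde z_0=z_0$.

**Ordinary bite.** Here $P=V_0$, $L=1$ on $V_0$, and $\rho_0>\beta$. Write $f\sim e$ if the edges $f\neq e$ intersect. Choose $\mu_e\in[0,2\beta z_0(e)]$ with
$$\mu_e\prod_{f\sim e}(1-\mu_f)=\beta z_0(e).$$
On this box the product is at least $1-2m\beta\rho_0\ge1/2$, so a solution exists by Brouwer's theorem. Activate edges independently with probabilities $\mu_e$. Let $\mathcal M$ consist of the active edges that meet no other active edge, and let $\Lambda|_P$ be the indicator of the uncovered vertices. For $e\subseteq V_0$ we have $\mathbb E\Lambda^e\ge1-m\beta=3/4$. Put $\tilde z_0(e)=(1-\beta)z_0(e)/\mathbb E\Lambda^e$.

**Final bite.** If $\rho_0\le\beta$, do the same with $1$ in place of $\beta$, and put $\tilde z_0=0$. The product above is now at least $1-2m\rho_0\ge1/2$.

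In all three cases,
$$\mathbb P(e\in\mathcal M)+\tilde z_0(e)\mathbb E\Lambda^e=z_0(e)L^e,\qquad\mathbb E\Lambda(v)+\sum_{e\ni v}\mathbb P(e\in\mathcal M)=L(v).\tag{6}$$

### B.3 Concentration

Call a weight vector *admissible* if it equals $L$ off $P$ and, for a bite, is at most $L$.

**Lemma B.1 (Self-bounding concentration).** Let $F\ge0$ be a function of admissible weights, and let $a>0$, $b\ge1$. Suppose that for every admissible $\Lambda$ there is a vector $t$ with $0\le t\le a$ such that
$$\langle t,\Lambda\rangle\le bF(\Lambda),\qquad|F(\Lambda)-F(\Lambda')|\le\langle t,\Lambda-\Lambda'\rangle\quad\text{for all admissible }\Lambda'\le\Lambda .$$
Put $s=6m^2ab$. If $\mathbb EF\le2$ under the move, then
$$\operatorname{Var}F\le4s,\qquad\mathbb P(F\ge\mathbb EF+\xi)\le e^{-\xi^2/(12s)}\quad(0<\xi\le1).$$

*Proof.* Write $\operatorname{Ent}Z=\mathbb E[Z\log Z]-\mathbb EZ\log\mathbb EZ$. We first show that
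$$\operatorname{Ent}(e^{\lambda F})\le s\lambda^2\,\mathbb E[Fe^{\lambda F}]\qquad(0<\lambda\le1/s).\tag{7}$$

*Sampling.* The modified logarithmic Sobolev inequality [5, Theorem 6.6] states that
$$\operatorname{Ent}(e^{\lambda F})\le\sum_i\mathbb E\big[e^{\lambda F}\phi(-\lambda(F-F_i))\big],\qquad\phi(u)=e^u-u-1,$$
for any $F_i$ that does not depend on draw $i$. Let $F_i$ be the value of $F$ with that draw deleted. Then $|F-F_i|\le a$ and $\sum_i|F-F_i|\le bF$. Since $\phi(u)\le u^2$ for $|u|\le1$, (7) follows.

*Bites.* Activating an edge $f$ either adds it to $\mathcal M$ or removes at most $m$ edges from $\mathcal M$. So switching the state of $f$ changes $\Lambda$ monotonically, on at most $m^2$ vertices.

Let $\Lambda^{[f]}$ and $F^{[f]}$ be the values after the switch, and let $\varpi_f\in\{\mu_f,1-\mu_f\}$ be the probability of the switched state. Tensorize the entropy [5, Chapter 4], and bound each conditional entropy by $\operatorname{Cov}_f(e^{\lambda F},\lambda F)$ using Jensen's inequality. Attribute each pair of configurations to the one with larger $\Lambda$. Since $\lambda|F-F^{[f]}|\le\lambda m^2a\le1$, we obtain
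$$\operatorname{Ent}(e^{\lambda F})\le2\lambda^2\,\mathbb E\Big[e^{\lambda F}\sum_{f:\ \Lambda^{[f]}\le\Lambda}\varpi_f\,(F-F^{[f]})^2\Big].$$

Fix an uncovered vertex $v$, and consider the switches that cover it.

- Those that activate $f$ have $v\in f$. Their total weight is at most $\sum_{f\ni v}\mu_f\le1$.
- Those that deactivate $f$ need an active edge through $v$ whose only active neighbor is $f$. In that case at most two active edges contain $v$, so there are at most two such $f$.

Hence the inner sum is at most $3m^2a\langle t,\Lambda\rangle\le3m^2abF$, which proves (7).

Letting $\lambda\to0$ in (7) gives $\operatorname{Var}F\le2s\,\mathbb EF$. For $\psi(\lambda)=\log\mathbb Ee^{\lambda F}$, inequality (7) reads $(\psi/\lambda)'\le s\psi'$. Thus $\psi(\lambda)\le\lambda\mathbb EF/(1-s\lambda)$ for $\lambda<1/s$. Chernoff's bound with $\lambda=\xi/(8s)$ gives the tail estimate. ∎

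## C Repairing a schedule

Put
$$J=\Big\lceil\frac2{\beta^2\delta}\Big\rceil,\qquad\eta=\frac{\beta^2\delta}{8(m+J+1)},\qquad\eta_l=2^{-l}\eta .$$

**Lemma C.1 (Repair).** There is $\gamma_*=\gamma_*(m,\delta)\in(0,1)$ with the following property. Consider a move on a schedule whose stages are $(\rho_l,\gamma_l)$-bounded, with
$$\gamma_l\le\gamma_*\big(\delta/(8C_0^2)\big)^l.\tag{8}$$
Put $(\rho_l',\gamma_l')=(\rho_l+3\eta_l,\gamma_l)$, except that for an ordinary bite $(\rho_0',\gamma_0')=(\rho_0-\beta^2\delta/2,\,4\gamma_0)$. Assume $\rho_l,\rho_l'\le1-\delta$ for all $l$.

Then there is a random schedule on the same layers, with weights $\Lambda$, whose stages are surely $(\rho_l',\gamma_l')$-bounded. Its plan $x'$ satisfies
$$\mathbb P(e\in\mathcal M)+\mathbb Ex'(e)=x(e)\quad\text{for every edge }e.\tag{9}$$
After a final bite, its kernel $z_0'$ is zero.

*Proof.*

**Step 1: Construction.** Put $\tilde z_l=z_l$ for $l\ge1$. Let $y_l=(1+\eta_l)\tilde z_l$ and $\kappa_l(R)=\rho_l'\gamma_l'^{\,|R|-1}$. Starting from $\Lambda_0=\Lambda$, let $z'_l$ be the trimmed kernel of $y_l$ at $\Lambda_l$, with capacities $\kappa_l$ and deterministic multipliers $g_l$. Set $\Lambda_{l+1}=\Psi_{z'_l}(\Lambda_l)$. The degree bounds hold whatever the multipliers are.

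We choose the multipliers successively so that
$$\mathbb E[z'_l(e)\Lambda_l^e]=\tilde z_l(e)\,\mathbb E\Lambda_l^e.\tag{10}$$
By (6), identity (10) at stage $0$ gives $\mathbb E\Lambda_1=L_1$. In an edge of stage $l\ge1$, only the source has a random weight. So $\mathbb E\Lambda_l=L_l$ implies $\mathbb E\Lambda_l^e=L_l^e$, and then (10) implies $\mathbb E\Lambda_{l+1}=L_{l+1}$. Thus (10) at all stages implies (9).

Suppose $g_0,\dots,g_{l-1}$ have been chosen. Call a face $R$ *overloaded* if $D_{y_l,\Lambda_l}(R)>\kappa_l(R)$. For $e\in\operatorname{supp}\tilde z_l$, let $O_e$ be the event that a face of $e$ is overloaded. Off $O_e$, all the trimming factors of $e$ equal one. Since $(1+\eta_l)(1-\eta_l/2)\ge1$, a multiplier $g_l(e)\in[0,1]$ satisfying (10) exists provided that
$$\mathbb E[\Lambda_l^e\mathbf 1_{O_e}]\le\tfrac12\eta_l\,\mathbb E\Lambda_l^e.\tag{11}$$
We now prove (11). At stage $0$ of a final bite there is nothing to prove.

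**Step 2: Stages $l\ge1$, and stage $0$ of a sampling move.** Put $P_0=P$, and $P_l=V_{<l}$ for $l\ge1$. Only the vertices of $P_l$ have random weights, and each edge of $\operatorname{supp}z_l$ contains at most one of them. For a face $R\subseteq e$, we can therefore write
$$F:=\gamma_l^{1-|R|}D_{z_l,\Lambda_l}(R)=F_*+\langle\varphi,\Lambda_l\rangle,$$
with deterministic $F_*\ge0$ and $\varphi\ge0$ supported on $P_l$. If $R$ meets $P_l$, then $\varphi=0$. Otherwise $\varphi(u)=\gamma_l^{1-|R|}D_l(R\cup\{u\})\le\gamma_l$ on $P_l$. We have $\mathbb EF\le\rho_l$, and overloading $R$ requires $F>\rho_l+\eta_l$.

Regard $F$ as a function of the admissible vector $\Lambda$. For $i<l$, let $B_i$ be the matrix of Lemma A.1 for stage $i$ at $\Lambda_i$. We have $D_{y_i,\Lambda_i}\le2$ on $P_i$. Indeed, this degree equals $(1+\eta_i)D_i$, except at stage $0$ of a bite, where it is at most $\frac43(1+\eta)$. Also, $B_i$ maps vectors supported on $P_i$ to vectors supported on $P_{i+1}$.

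Put $\mathbf B=B_{l-1}\cdots B_0$, the identity if $l=0$. By item 2 of Lemma A.1, the columns of $\mathbf B$ indexed by $P$ have sums at most $C_0^l$. Item 1 and $\Lambda_i\le\Lambda_{i+1}/\delta$ give $\mathbf B\Lambda\le(C_0/\delta)^l\Lambda_l$.

Let $\Lambda'\le\Lambda$ be admissible. No weight increases at stage $0$, and at later stages only sources have changed weights. So item 3 applies at every stage, and
$$|\Lambda_l'-\Lambda_l|\le\mathbf B(\Lambda-\Lambda').$$
Lemma B.1 thus applies with $t=\mathbf 1_P\,\mathbf B^{\top}\varphi$, $a=C_0^l\gamma_l$ and $b=(C_0/\delta)^l$. By (8), $s\le6m^2\gamma_*8^{-l}$. Consequently,
$$\mathbb P(F\ge\rho_l+\eta_l/2)\le\epsilon_l:=\exp\Big(-\frac{2^l\eta^2}{288\,m^2\gamma_*}\Big).$$

We claim that
$$\mathbb E[\Lambda^e\mathbf 1\{F>\rho_l+\eta_l\}]\le\epsilon_lL^e.$$
This is immediate for a bite, or when $e$ misses $P$, since then $\Lambda^e\le L^e$. For a sampling move with $u\in e\cap P$, exchangeability shows that the left side equals
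$$L^e\,\mathbb P(F>\rho_l+\eta_l\mid\text{the first draw is }u).$$
Replacing one draw changes $F$ by at most $2a$, which is at most $\eta_l/2$ if $\gamma_*\le\eta/4$. The claim follows.

Finally, $\Lambda_l^e\le\Lambda^e$ and $\mathbb E\Lambda_l^e=L_l^e\ge\delta^lL^e$. So (11) holds if $2^m\epsilon_l\le\delta^l\eta_l/2$. Since $\epsilon_l$ decays doubly exponentially, a small $\gamma_*$ ensures this for all $l\ge0$.

**Step 3: Stage $0$ of an ordinary bite.** Here $y_0\le2z_0$, $\Lambda\le L$ and $\rho_0'\ge\rho_0/2$. Since $\gamma_0'=4\gamma_0$, no face with two or more vertices is overloaded.

For $v\in V_0$, put $F=D_{\tilde z_0,\Lambda}(v)\le4/3$. Take $t(v)=0$ and $t(u)=D_{\tilde z_0,\Lambda}(\{u,v\})\le2\gamma_*$ for $u\neq v$. Then $\langle t,\Lambda\rangle=(m-1)F$, and Lemma B.1 gives $\operatorname{Var}F\le48m^3\gamma_*$.

Since $\beta<\rho_0\le1-\delta$,
$$\mathbb E[F\mid\Lambda(v)=1]=\frac{(1-\beta)D_0(v)}{1-\beta D_0(v)}\le\rho_0-\frac{\beta\rho_0(1-\rho_0)}{1-\beta\rho_0}\le\rho_0-\beta^2\delta .$$
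The conditioning event has probability at least $3/4$, so this conditional mean is within $2\sqrt{\operatorname{Var}F}$ of $\mathbb EF$. Overloading $v$ requires $F>\rho_0'-\eta\ge\rho_0-\frac34\beta^2\delta$. By Chebyshev's inequality, this has probability at most $\eta/(4m)$ when $\gamma_*$ is small. As $\Lambda^e\le1$ and $\mathbb E\Lambda^e\ge3/4$, (11) follows. ∎

## D Proof of Theorem 4.3

**Step 1: Parameters.** Choose an integer $Q\geq 2$ with $Q^{1/\alpha-2}\ge16mC_0^2$. Put
$$\delta=\frac1{2mQ},\qquad\rho=1-2\delta,\qquad\tau=\frac{4^{-J}\gamma_*}{4m},\qquad\bar\theta=\frac{N(Q-1)}{mQ-1}\ge\frac N{2m}.$$
By the definition of $T$, we have $Q^T\le(\tau N)^\alpha<Q^{T+1}$. In particular, $Q^T\le N/(4m)$. Let $\theta_0$ be the largest multiple of $Q^T$ not exceeding $\bar\theta$, so that $\theta_0\ge N/(4m)$. Define the integers
$$\theta_k=\theta_0Q^{-k},\qquad n_0=m\theta_0,\qquad n_k=(m-1)\theta_k\quad(1\le k\le T).$$
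Then $\sum_kn_k\le N$. Set
$$w_k=\frac{\rho m\theta_k}N=\frac{\theta_0}{\bar\theta}\Big(1-\frac1Q\Big)Q^{-k}.$$
We have $0\le w\le Q^T/\bar\theta+Q^{-T-1}\le2mN^{\alpha-1}+(\tau N)^{-\alpha}\le CN^{-\alpha}$.

**Step 2: The initial schedule.** Assume for now that the spaces $\mathcal X_j$ are finite, and discard points of zero mass. Let $p^{(k)}_A$ be the density of $\pi^{(k)}_A$ with respect to $\nu_A$.

For each $\zeta\in\mathcal X_j$, introduce a vertex $(j,k,\zeta)$ in class $j$ and layer $k$, with *label* $\zeta$ and weight $n_k\nu_j(\zeta)$. Costs and densities are evaluated at labels. On every edge permitted at stage $k$, put
$$z_k(e)=\rho\,p^{(k)}_{[m]}(e)/n_k^{m-1}.$$

We claim that, for $k\ge1$,
$$\sum_{i<k}L_k(j,i,\zeta)=\theta_k\nu_j(\zeta).\tag{12}$$
Let $R$ be a face of a permitted edge, with set of classes $A$. If $k=0$ or $R$ contains the source, then
$$D_k(R)=\rho\,p_A^{(k)}(R)/n_k^{|R|-1}.$$
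Otherwise, (12) gives the same expression multiplied by $(m-|R|)/(m-1)$. In particular, every vertex in the layers $0,\dots,k$ has degree $\rho$. These vertices have total weight $m\theta_k\nu_j(\zeta)$ at the label $\zeta$ in class $j$, and $(1-\rho)m=1/Q$. This proves (12) by induction.

Since $\pi^{(k)}$ is $K_k$-spread, stage $k$ is $(\rho,K_k/\theta_k)$-bounded. By our choice of parameters,
$$\frac{K_k}{\theta_k}\le4m\tau\,Q^{k-k/\alpha}\le4^{-J}\gamma_*\Big(\frac\delta{8C_0^2}\Big)^k.\tag{13}$$
The image of the plan under the labeling is $N\sum_kw_k\pi^{(k)}$.

**Step 3: Sampling and rounding.** We perform $T+1$ rounds. At the start of round $k$, the current layer $V_0$ consists of the vertices $(j,k,\zeta)$ with their original weights, together with vertices of weight $0$ or $1$ from earlier rounds. Each round has four parts, and Lemma C.1 is applied after every move, conditionally on the past.

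1. For each class $j$, apply a sampling move to $\{(j,k,\zeta):\zeta\in\mathcal X_j\}$.
2. All weights on $V_0$ are now integers. Replace each vertex of $V_0$ of weight $n$ by $n$ copies of weight one, copying its label and kernel values. This changes neither the degrees nor the labeled plan. Each copy represents one unmatched sample point.
3. Apply ordinary bites until $\rho_0\le\beta$, which takes at most $J$ bites. Then apply a final bite.
4. Now $z_0=0$. If another stage remains, merge $V_0$ with $V_1$ and lower the indices of the remaining stages by one.

We check the hypotheses of Lemma C.1. A round has at most $m+J+1$ moves. Before its own bites, the parameter $\rho$ of a stage therefore increases by at most $3(m+J+1)\sum_{l\ge0}\eta_l\le\delta$, and so stays at most $1-\delta$. Its ordinary bites decrease $\rho$, and its final bite leaves $\rho\le\beta+3\eta\le1-\delta$. Its parameter $\gamma$ changes only in its own ordinary bites, by a total factor of at most $4^J$. Lowering its index weakens (8). Hence (13) ensures (8) throughout.

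Conditionally on the past, each sampling move draws $n_k$ i.i.d. points from $\nu_j$. The draws thus form independent samples, which we extend to size $N$. The bites together give a family $\mathcal M_{\rm all}$ of disjoint tuples of sample points. The final plan is zero, so iterating (9) yields
$$\mathbb E\sum_{e\in\mathcal M_{\rm all}}c(e)=N\sum_kw_k\pi^{(k)}(c),\qquad\mathbb E|\mathcal M_{\rm all}|=N(1-w).$$
Each cloud has $N-|\mathcal M_{\rm all}|$ points left. Matching them arbitrarily proves the theorem for finite spaces.

**Step 4: General spaces.** Take finite Borel partitions of the $\mathcal X_j$, and let $\bar c$ be the conditional expectation of $c$ under $\nu_{[m]}$ given the product partition. The image of a $K$-spread coupling on the cells is $K$-spread. Run the construction on the cells, and then draw each point independently from $\nu_j$ conditioned on its cell. This gives
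$$\mathbb E\hat M_N\le\sum_kw_k\pi^{(k)}(\bar c)+w\|c\|_\infty .$$
Along refining partitions that generate the Borel sets, $\bar c\to c$ in $L^1(\nu_{[m]})$. Each $\pi^{(k)}$ has a bounded density, and the $w_k$ do not depend on the partitions. Passing to the limit completes the proof. ∎

## E Computation of spread profiles

By Corollary 4.2, it suffices in each case to estimate $\Delta$.

### E.1 Proof of Theorem 4.6

Since $\pi^*$ is concentrated on $\Sigma$, (G1) gives $S=\sum_j\nu_j(f_j)$. So every coupling satisfies $\pi(c)-S\asymp\int\operatorname{dist}(\cdot,\Sigma)^q\,d\pi$.

*Upper bound.* Partition $\mathcal X_j$ into the Voronoi cells of a maximal $r$-separated set. These cells have diameter at most $2r$ and mass $\gtrsim r^{s_j}$. The block approximation of $\pi^*$ is the coupling
$$\pi^r=\sum_{I_1,\dots,I_m}\pi^*(I_1\times\dots\times I_m)\bigotimes_j\nu_j(\cdot\mid I_j),$$
where the sum runs over cells. The density of its $A$-marginal is
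$$\frac{\pi_A^*(\prod_{j\in A}I_j)}{\prod_{j\in A}\nu_j(I_j)}\lesssim r^{s_A-\sum_{j\in A}s_j}\le r^{-d_*(|A|-1)}.$$
Thus $\pi^r$ is $Cr^{-d_*}$-spread. It is concentrated within distance $O(r)$ of $\Sigma$, so $\Delta(K)\lesssim K^{-q/d_*}$.

*Lower bound.* Let $A$ attain the maximum in (4). By (G2), the $r$-neighborhood of $\Sigma_A$ has $\nu_A$-measure $\lesssim r^{d_*(|A|-1)}$. For $r$ a small multiple of $K^{-1/d_*}$, every $K$-spread coupling therefore puts at least half its mass at distance at least $r$ from $\Sigma$. ∎

### E.2 Proof of Theorem 5.1

Let $(X_1,\dots,X_m)\sim\pi$ and $Y=\sum_j\lambda_jX_j$. Given a finite-valued random variable $I$, let $\pi'$ be the coupling obtained by making the $X_j$ conditionally independent given $I$. Writing $\operatorname{Var}$ for the trace of the covariance,
$$\pi'(c)-\pi(c)=\mathbb E\operatorname{Var}(Y\mid I)-\sum_j\lambda_j^2\,\mathbb E\operatorname{Var}(X_j\mid I).\tag{14}$$

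*Upper bound.* Take $\pi$ optimal and $K$ an integer. For a compactly supported law in dimension $d\ge5$, the expected squared $W_2$ distance to its $K$-point empirical measure is $\lesssim K^{-2/d}$ [12, Theorem 1]. Hence, on an extended probability space, there are points $y_1,\dots,y_K$ and a uniform $I\in[K]$ with $\mathbb E|Y-y_I|^2\lesssim K^{-2/d}$. By (14), $\pi'(c)-S\lesssim K^{-2/d}$.

The conditional law of $X_j$ given $I$ is at most $K\nu_j$. Applying this bound to all but one coordinate in $A$, and averaging over $I$, gives $\pi'_A\le K^{|A|-1}\nu_A$. So $\Delta(K)\lesssim K^{-2/d}$.

*Lower bound.* Suppose $\nu_1$ and $\nu_2$ have bounded densities. Let $\pi\in\Pi_K$ satisfy $\pi(c)-S\le r^2$ with $0<r\le1$. Let $I$ be the cube of side $r$, in a fixed grid, that contains $Y$. It takes $\lesssim r^{-d}$ values. Since $\pi'(c)\ge S$, (14) gives
$$\sum_j\lambda_j^2\,\mathbb E\operatorname{Var}(X_j\mid I)\le(d+1)r^2.$$
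By Markov's inequality, with probability at least $1/2$ the pair $(X_1,X_2)$ lies in a union of $\lesssim r^{-d}$ balls of radius $O(r)$. This union has $\nu_1\otimes\nu_2$-measure $\lesssim r^d$. Hence $Kr^d\gtrsim1$, and $\Delta(K)\gtrsim K^{-2/d}$. ∎

### E.3 Proof of Theorem 5.2

**(a)** We have $c=|\sum_jx_j|^2-m\sum_j|x_j|^2$. So (G1) holds with $q=2$ and $\Sigma=\{x\in[-1,1]^{md}:\sum_jx_j=0\}$. We construct a coupling on $\Sigma$ under which any $m-1$ coordinates have a bounded joint density. By taking products, it suffices to treat $d=1$.

For $m=3$, use the density proportional to $\max_j|x_j|$ on the hexagon $\Sigma$, as in [9]. Its integral over the fiber $x_1=t$ is proportional to $t^2+2\int_{|t|}^1u\,du=1$, so the marginals are uniform. To pass from $m$ to $m+1$, replace the last coordinate $U$ by a pair drawn from the hexagon law of $(x_2,x_3)$ given $x_1=-U$. This preserves the uniform marginals, the zero sum and the bounded density on the hyperplane.

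Thus (G2) holds with $s_A=d|A|$ for $A\ne[m]$ and $s_{[m]}=d(m-1)$. Hence $d_*=d/(m-1)$.

**(b)** By Hadamard's inequality, $c\ge-1$, with equality exactly on the orthogonal group $\Sigma=O(m)$; compare [7]. Let $\varsigma_i$ be the singular values of a matrix with unit columns. Since $\sum_i\varsigma_i^2=m$,
$$-\log|\det|=\tfrac12\sum_i(\varsigma_i^2-1-\log\varsigma_i^2).$$
Near $\Sigma$, this is comparable to $\sum_i(\varsigma_i-1)^2=\operatorname{dist}(\cdot,\Sigma)^2$. By compactness, (G1) holds with $q=2$.

Take $\pi^*$ to be Haar measure. Its $a$-fold marginals are uniform on Stiefel manifolds of dimension $a(m-1)-\binom a2$. So (G2) holds, and $d_*=\max_{2\le a\le m}a/2=m/2$.

**(c)** The coupling from (a) shows that $S=-1$. Write $Z=\sum_jx_j$.

*Lower bound.* Let $\pi\in\Pi_K$, $t=\pi(Z\not\ge0)$ and $r=K^{-(m-1)/d}$. Then
$$\pi(Z\in[0,r]^d)\le K^{m-1}(r/2)^d\le1/2.$$
The sum of the coordinates of $Z$ has mean zero and is at least $-md$. Therefore $0\ge r(1/2-t)-mdt$, which gives $\pi(c)-S=t\gtrsim r$.

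*Upper bound.* Let $r\le1/2$, and apply $x_j\mapsto r\mathbf 1+(1-r)x_j$ to the coupling from (a). This couples the uniform laws on $[-1+2r,1]^d$, with $Z=mr\mathbf 1$. Take its block approximation with congruent cubes of side between $r/2$ and $r$. The result satisfies $Z\ge0$, has density $\lesssim r^{-d}$, and has proper marginals of bounded density.

Give this coupling the weight $(1-r)^d$. Couple the remaining mass $u=1-(1-r)^d\in[r,dr]$ independently, which adds at most $u^{1-|A|}$ to the density of each $A$-marginal. Since $d\ge m-1$, the resulting coupling is $Cr^{-d/(m-1)}$-spread. Its cost is at most $S+dr$. Hence $\Delta(K)\asymp K^{-(m-1)/d}$. ∎
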